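# Crowdsourcing Multi-class Labels with Redundancy Independent of the Number of Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system compensates for unreliable workers by buying several answers per task. For tasks with $K$ equally likely labels, Karger, Oh and Shah gave a bound of $O((K/q)\log(K/\varepsilon))$ answers per task for error probability $\varepsilon$, where $q$ measures the quality of the crowd. Their lower bound was $\Omega((1/q)\log(1/\varepsilon))$. Later analyses of general confusion matrices still pay $\log K$.

We close this gap. A non-adaptive, polynomial-time scheme needs only $O((1/q)\log(1/\varepsilon))$ answers per task, with a constant independent of $K$ and of the prior. It uses no gold labels and no knowledge of the confusion matrices. We require the hypotheses of Karger, Oh and Shah to hold for every prior. This adds nothing in the cases their argument covers, and we show that without some strengthening no bound is possible.

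We also determine the role that $K$ does play. If labels are uniform and a worker answers at most $r$ tasks, the minimax redundancy is
$$\Theta\Big(\Big(\frac1q+\frac1{q^2}\cdot\frac{K}{K+r}\Big)\log\frac1\varepsilon\Big).$$
The scheme tolerates an order-optimal fraction $\Theta(q)$ of adversarial workers. The main tool is a Hardy–Littlewood maximal inequality for weighted votes, which replaces the union bound over classes.

**Keywords:** Crowdsourcing, Dawid–Skene Model, Maximal Inequalities

## 1. INTRODUCTION

We ask whether a task becomes more expensive to crowdsource as its set of possible answers grows. Two scenarios motivate the question.

**Scenario One.** Workers count objects in photographs, and the count can run into the thousands. Must the budget per photograph grow with this range?

**Scenario Two.** Raters place cases on a fine severity scale, and each rater has mastered only some of the boundaries between adjacent grades. Does refining the scale require more raters per case, or only more cases per rater?

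**Model and problem formulation.** We use the Dawid–Skene model [2] as formulated in [5]. There are $n$ tasks, whose labels $t_i\in[K]=\{1,\dots,K\}$ are drawn independently from a prior $\theta$ with $\min_c\theta_c\ge\beta>0$. Each worker $j$ independently draws a confusion matrix $\pi^{(j)}$ from a distribution $\mathcal D$. Given the labels and matrices, the answers are independent, and $A_{ij}=x$ with probability $\pi^{(j)}_{t_ix}$. Both $\theta$ and $\mathcal D$ are unknown.

Tasks are assigned before any answer is seen. The *redundancy* is the total number of answers divided by $n$. The *workload* is the largest number of tasks given to one worker. We seek the least redundancy for which
$$P_{\sf err}=\frac1n\sum_{i=1}^n\mathbb P(\hat t_i\ne t_i)\le\varepsilon .$$

For a threshold $k\in[K-1]$ and a worker with matrix $\pi$, define
$$\chi_k(x)=\mathbb I(x\le k)-\tfrac12,\qquad f^k_c=\sum_x\pi_{cx}\chi_k(x),\qquad d_k(\theta)=\sum_{a\le k}\frac{\theta_a}{\theta_{\le k}}f^k_a-\sum_{b>k}\frac{\theta_b}{\theta_{>k}}f^k_b .$$
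In the notation of [5], $d_k(\theta)=p_k^++p_k^--1$. That paper assumes $d_k(\theta)\ge0$ almost surely, and measures quality by $q(\theta)=\min_k\mathbb E[d_k(\theta)^2]$.

These hypotheses need a correction when $K\ge3$. Take $K=3$ and the uniform prior, and let every worker answer 1 on class 1 and answer 3 on classes 2 and 3. Then $d_1=1$, $d_2=1/2$ and $q(\theta)=1/4$. Yet classes 2 and 3 are indistinguishable, so $P_{\sf err}\ge1/3$ at any redundancy. Theorems 2.1 and 2.2 of [5] therefore fail in their stated generality.

The argument in [5] treats the answers to a task as independent given the side of the threshold on which its label lies. This is justified when $f_c^k$ depends on $c$ only through $\mathbb I(c\le k)$. In that case $d_k(\theta)$ does not depend on $\theta$, which suggests the following definition.

DEFINITION 1.1. *$\mathcal D$ is a $q$-crowd if, for every prior $\theta'$ of full support, $q(\theta')\ge q$ and $d_k(\theta')\ge0$ almost surely for all $k$.*

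This agrees with the hypotheses of [5] in the case just described, which includes all binary problems and the spammer-hammer and one-coin models. It also admits many other crowds. For example, suppose each worker's diagonal entries are at least $(1+\Lambda)/2$ for a random $\Lambda\ge0$. Whatever the off-diagonal entries are, the crowd is an $\mathbb E[\Lambda^2]$-crowd.

We use only one consequence of the definition. It follows from $0\le d_k\le1$ and continuity. For every $k$ and all probability vectors $x$ on $\{1,\dots,k\}$ and $x'$ on $\{k+1,\dots,K\}$,
$$d=\sum_{a\le k}x_af_a^k-\sum_{b>k}x'_bf_b^k\quad\text{satisfies}\quad \mathbb E[d]\ge q\ \text{ and }\ \mathbb E[d^2]\ge q. \tag{1}$$

**Prior work.** For binary tasks with symmetric errors, Karger, Oh and Shah [6] showed that the minimax redundancy is $\Theta((1/q)\log(1/\varepsilon))$. Ok, Oh, Shin and Yi [11] proved that belief propagation is optimal in that model on random regular graphs of sufficiently large task degree.

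The closest work to ours is [5], from which we take the reduction to thresholds and the quality parameter. For uniform labels it gives redundancy $O((K/q)\log(K/\varepsilon))$ at workload $\Theta(K/q)$, and tolerates an adversarial fraction of order $q/K$. Its simulations already suggested that the error exponent does not deteriorate with $K$.

For general confusion matrices, Zhang, Chen, Zhou and Jordan [16] recover all labels by spectrally initialized EM, under rank and positivity assumptions, using a number of workers that grows with $\log(Kn)$. Li and Yu [9] bound the error of weighted voting rules by $K-1$ times an exponential. Gao, Lu and Zhou [3] obtain the bound $(K-1)e^{-\ell I}$ for $\ell$ known workers, where $I$ is the least average Chernoff information between two classes. They extend it to accurately estimated matrices. They also show, under regularity conditions, that the exponent is exact when $\log K=o(\ell I)$.

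In a $q$-crowd the population value of $I$ is at least $q/2$. Thus [3] gives redundancy $O((1/q)\log(K/\varepsilon))$ when the workers are known. To our knowledge this is the best previous dependence on $K$. Theorem 2.3 below shows that its $\log K$ cannot be removed using pairwise separation alone.

Several of our ingredients are standard. Weighting workers by control questions is analyzed in [8], and a small, heavily replicated set of tasks is used in [14]. We fit weights by a margin perceptron, analyzed in the manner of Novikoff [10]. Our decoder is a soft version of the minimum-inconsistency rule mentioned in [5], and is a form of loss-based decoding [1]. The main new ingredient is its analysis, Lemma 3.3, which builds on the maximal theorem of Hardy and Littlewood [4].

**Summary of results.** Redundancy $O((1/q)\log(1/\varepsilon))$ suffices for every $K$, every prior and every $q$-crowd (Theorem 2.1). For uniform labels the workload is $O(K/q)$, as in [5]. We determine the minimax redundancy at every workload up to a universal constant (Theorem 2.2). If quality is assumed only for pairs of classes, redundancy $O((1/q)\log(\min\{K,1/q\}/\varepsilon))$ suffices, and the extra logarithm can be necessary (Theorem 2.3). Finally, the tolerable fraction of adversaries is $\Theta(q)$ (Theorem 2.4).

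## 2. MAIN RESULT

The scheme takes as input $K$, $q\in(0,1]$, $\beta$, $\varepsilon\in(0,1/2]$, and an integer $m\ge1$ that controls the workload. Logarithms are natural, and $C$ is a sufficiently large universal constant.

### 2.1 Task allocation

Set
$$s=\Big\lceil\frac{2m}\beta\Big\rceil,\qquad g=\Big\lceil4\log\frac{8K}\varepsilon\Big\rceil,\qquad n_0=sg,$$
$$M=\Big\lceil\frac C{q^2}\log\frac{Kn_0}\varepsilon\Big\rceil,\qquad \ell=\Big\lceil C\Big(\frac1q+\frac1{mq^2}\Big)\log\frac1\varepsilon\Big\rceil .$$

The first $n_0$ tasks form the *pool*, which is divided into $s$ groups of size $g$. Each pair of pool tasks is given to $M$ fresh *pilot workers*.

The remaining *main tasks* are divided into batches of size $s$, the last possibly smaller. Each batch is given to $\ell$ fresh *main workers*. Each main worker also receives her own *quiz*, consisting of one uniformly random task from each pool group, with all choices independent.

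The workload is at most $2s$. There are at most $n/s$ batches, so at most $2\ell n+n_0^2M$ answers are collected. For $n\ge n_0^2M$, the redundancy is therefore at most $2\ell+1$, including pilots and quizzes.

### 2.2 Inference algorithm

Write $\mu^k_c=\mathbb E[f^k_c]$, and let $\Gamma^k$ be the matrix with entries $\Gamma^k_{cc'}=\mathbb E[f^k_cf^k_{c'}]$.

**Step 1: label the pool.** Let $\hat\mu_i^k$ be the average of $\chi_k(A_{ij})$ over the pilot workers of pool task $i$. For $k=1,\dots,K-1$ in turn, find the largest $\hat\mu^k_i$ among unlabeled pool tasks, and give label $k$ to every unlabeled pool task within $q/2$ of that value. Give label $K$ to the rest. If some label is used fewer than twice, stop and output arbitrary estimates.

For each $c,c'$, choose distinct pool tasks $i,i'$ with these labels. Let $\hat\Gamma^k_{cc'}$ be the average of $\chi_k(A_{ij})\chi_k(A_{i'j})$ over their $M$ common pilot workers.

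**Step 2: fit each threshold.** For each $k$, start from $y=0\in\mathbb R^K$. While there are classes $a\le k<b$ with $(\hat\Gamma^ky)_a-(\hat\Gamma^ky)_b<q/4$, update
$$y\leftarrow y+\tfrac q3(e_a-e_b),$$
allowing at most $\lfloor3/q\rfloor$ updates. Here $e_a$ is a standard basis vector. Call the result $y^k$. Let $\tau_k$ be the midpoint of $\min_{a\le k}(\hat\Gamma^ky^k)_a$ and $\max_{b>k}(\hat\Gamma^ky^k)_b$.

**Step 3: weigh the workers.** For a main worker, let $N_c$ be the number of her quiz tasks labeled $c$. Let $\kappa_c=\mathbb P(N_c\ge1)$, which is computable from the pool labels. Define
$$\hat f^k_c=\frac1{\kappa_cN_c}\sum_{\text{quiz tasks }i\text{ labeled }c}\chi_k(A_{ij}),\qquad w_k=\sum_cy^k_c\hat f^k_c, \tag{2}$$
with $\hat f_c^k=0$ if $N_c=0$. We write $w_k^{(j)}$ for the weights of worker $j$.

**Step 4: decode.** Let $\hat\theta$ be the vector of label frequencies in the pool, and put $\nu_k=\hat\theta_k+\hat\theta_{k+1}$. For a main task $i$, summing over its $\ell$ workers, set
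$$S_k(i)=\frac1\ell\sum_jw^{(j)}_k\chi_k(A_{ij})-\tau_k,\qquad \hat t_i\in\arg\min_{c\in[K]}\sum_{k<c}\nu_kS_k(i). \tag{3}$$

The score $S_k(i)$ should be negative for $k<t_i$ and positive for $k\ge t_i$. Since $\ell$ does not grow with $K$, many scores may have the wrong sign. Rule (3) needs only that the *averages* of the scores over intervals adjacent to $t_i$ have the right sign.

### 2.3 Performance

THEOREM 2.1. *For every $K\ge2$, every $q$-crowd, every prior with $\min_c\theta_c\ge\beta$, and every $n\ge n_0^2M$, the scheme achieves $P_{\sf err}\le\varepsilon$ with workload at most $2\lceil2m/\beta\rceil$ and redundancy*
$$O\Big(\Big(\frac1q+\frac1{mq^2}\Big)\log\frac1\varepsilon\Big).$$
*The implied constant is universal. In particular, $m=\lceil1/q\rceil$ gives redundancy $O((1/q)\log(1/\varepsilon))$.*

For uniform labels and $m=\lceil1/q\rceil$, the required number of tasks is $K^2/q^4$ up to logarithmic factors.

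**Optimality.** In the spammer-hammer crowd, a worker is perfect with probability $q$ and otherwise answers uniformly at random. A task that meets no perfect worker can only be guessed, as in the oracle argument of [6]. By Jensen's inequality, redundancy $\gamma$ gives $P_{\sf err}\ge(1-\max_c\theta_c)(1-q)^\gamma$. So Theorem 2.1 is order-optimal for each prior once $q\le1/2$ and $\varepsilon\le(1-\max_c\theta_c)^2$.

The dependence on workload is also optimal. Under the uniform prior, let $\gamma^*(K,q,\varepsilon,r)$ be the infimum of those $\gamma$ for which, for all large $n$, some scheme with redundancy at most $\gamma$ and workload at most $r$ achieves $P_{\sf err}\le\varepsilon$ on every $q$-crowd.

THEOREM 2.2. *For all integers $K\ge2$ and $r\ge1$, and all $0<q\le1/2$ and $0<\varepsilon\le1/10$,*
$$\gamma^*(K,q,\varepsilon,r)=\Theta\Big(\Big(\frac1q+\frac1{q^2}\cdot\frac K{K+r}\Big)\log\frac1\varepsilon\Big),$$
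*with universal constants. The lower bound holds for every $n$, even when $\mathcal D$ is known.*

**Weakening the hypothesis.** Call $\mathcal D$ a *pairwise $q$-crowd* if (1) holds whenever $x$ and $x'$ are point masses. Even this weaker condition gives a redundancy that stays bounded as $K\to\infty$.

THEOREM 2.3. *For pairwise $q$-crowds, $P_{\sf err}\le\varepsilon$ is achievable for all large $n$ with workload $O(1/(q\beta))$ and redundancy*
$$O\Big(\frac1q\log\frac{\min\{K,1/q\}}\varepsilon\Big).$$
*Conversely, for each $K\ge4$ there is a pairwise $q$-crowd with $q=1/(32K)$ on which $P_{\sf err}\le1/4$ under the uniform prior requires redundancy at least $(\log K)/(32q)$. This holds even if every worker's confusion matrix is revealed to the estimator.*

**Running time of algorithm.** Step 1 takes $O(n_0^2MK)$ operations. Step 2 takes $O(K^2/q)$ if the vectors $\hat\Gamma^ky$ are updated incrementally. Steps 3 and 4 take $O(sK)$ per main worker. The total is $O(n\ell K)$, or $O(K)$ per answer.

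**Operational implications.** A finer label set calls for longer batches, but for no more answers per task at a given crowd quality. By Theorem 2.2, workloads up to order $K$ gain only a constant factor over workload one in the worst case. Between $K$ and $K/q$, redundancy falls in inverse proportion to workload. Beyond $K/q$, only a constant factor remains to be gained.

**Robustness against adversarial attacks.** Suppose each worker is independently malicious with probability $\alpha$. Malicious workers may see all labels and all other answers, collude, and answer arbitrarily.

THEOREM 2.4. *If $\alpha\le q/200$, the guarantee of Theorem 2.1 holds for the same scheme, provided also that $n\ge CsK\log(K/\varepsilon)/(q\varepsilon)$. If $\alpha\ge q$, malicious workers can force $P_{\sf err}\ge1/4$ for every scheme on the spammer-hammer crowd with uniform labels.*

## 3. PROOF OF MAIN RESULTS

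### 3.1 Proof of Theorem 2.1

Put $\delta=q/48$. Let $\mathcal E$ be the event that both of the following hold.

1. Each class $c$ makes up at least a fraction $\theta_c/2$ of the pool.
2. For each pair $i,i'$ of pool tasks and each $k$, the averages of $\chi_k(A_{ij})$, $\chi_k(A_{i'j})$ and their product, over the pair's $M$ pilot workers, are within $\delta$ of $\mu^k_{t_i}$, $\mu^k_{t_{i'}}$ and $\Gamma^k_{t_it_{i'}}$ respectively.

By the Chernoff bound, condition 1 fails with probability at most $Ke^{-n_0\beta/8}\le Ke^{-g/4}\le\varepsilon/8$. By Hoeffding's inequality, condition 2 fails, even with $\delta/2$ in place of $\delta$, with probability at most $3Kn_0^2e^{-M\delta^2/2}\le\varepsilon/8$. Hence $\mathbb P(\mathcal E^c)\le\varepsilon/4$.

On $\mathcal E$, every class has at least $n_0\beta/2\ge g\ge2$ pool tasks, and Step 1 labels the pool correctly. To see this, suppose that the unlabeled tasks at stage $k$ are exactly those of class at least $k$. The values $\hat\mu_i^k$ for tasks of class $k$ differ by at most $2\delta<q/2$. By (1), each exceeds the value for any task of higher class by at least $q-2\delta>q/2$. So stage $k$ selects exactly class $k$.

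It follows that every entry of $\hat\Gamma^k-\Gamma^k$ is at most $\delta$ in absolute value. The next two lemmas control the signal and the variance of the votes.

LEMMA 3.1. *On $\mathcal E$, for every $k$,*
$$\|y^k\|_1\le2,\qquad (y^k)^T\Gamma^ky^k\le q, \tag{4}$$
*and for all $a\le k<b$,*
$$(\Gamma^ky^k)_a-\tau_k\ge q/12,\qquad(\Gamma^ky^k)_b-\tau_k\le-q/12. \tag{5}$$

LEMMA 3.2. *Fix pool labels satisfying condition 1 and vectors $y^k$ satisfying (4). The weights (2), computed with the true pool labels, satisfy $|w_k|\le2$ and $\mathbb E[w_k^2]\le q+8/m$. If $A$ is the worker's answer to a main task of class $c$, then $\mathbb E[w_k\chi_k(A)]=(\Gamma^ky^k)_c$. The law of $w=(w_k)_k$ does not depend on $c$.*

The third lemma removes the dependence on $K$. Given positive $\nu_1,\dots,\nu_{K-1}$, a vector $x\in\mathbb R^{K-1}$ and $1\le a<b\le K$, write
$$\langle x\rangle_{a,b}=\frac{\sum_{k=a}^{b-1}\nu_kx_k}{\sum_{k=a}^{b-1}\nu_k},\qquad|\nu|=\sum_k\nu_k .$$

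LEMMA 3.3. *Let $0<\eta\le v$. For each $a\in[K]$, suppose that under $\mathbb P_a$ the pairs $(w^{(j)},A_j)$, $j\le\ell$, are independent copies of a pair $(w,A)\in[-2,2]^{K-1}\times[K]$. Suppose the law of $w$ is the same for all $a$, and $\mathbb E[w_k^2]\le v$ for all $k$. Define*
$$\xi_k=\frac1\ell\sum_jw_k^{(j)}\chi_k(A_j)-\mathbb E_a[w_k\chi_k(A)],\qquad L=\frac{\ell\eta^2}{44^2\,v}.$$
*Then each of the sums*
$$\sum_{a=1}^{K-1}\nu_a\,\mathbb P_a\Big(\max_{b>a}|\langle\xi\rangle_{a,b}|\ge\eta\Big),\qquad\sum_{a=2}^{K}\nu_{a-1}\,\mathbb P_a\Big(\max_{b<a}|\langle\xi\rangle_{b,a}|\ge\eta\Big)$$
*is at most $256\,e^{-L}|\nu|$.*

To finish the proof, condition on pool labels and pilot answers for which $\mathcal E$ holds. This fixes $y^k$, $\tau_k$ and $\nu$, and the main workers remain independent. Fix a main task $i$, and let $\mathbb P_a$ denote probability given $t_i=a$. By Lemma 3.2, Lemma 3.3 applies with $\eta=q/24$ and $v=q+8/m$. Moreover,
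$$S_k(i)=(\Gamma^ky^k)_a-\tau_k+\xi_k .$$

Call the task *noisy* if one of the two maxima in Lemma 3.3, taken at $a=t_i$, is at least $\eta$. If it is not noisy, (5) gives
$$\langle S(i)\rangle_{a,b}>\eta\ \text{ for all }b>a,\qquad\langle S(i)\rangle_{b,a}<-\eta\ \text{ for all }b<a. \tag{6}$$
Then $a$ is the unique minimizer in (3).

By condition 1, $\theta_a\le2\nu_a$ for $a<K$ and $\theta_a\le2\nu_{a-1}$ for $a>1$. Also $|\nu|\le2$. Averaging over $a\sim\theta$ gives
$$\mathbb P(i\text{ is noisy})\le2048\,e^{-L}\le\varepsilon/8, \tag{7}$$
where the last step uses $v/\eta^2=576\,(1/q+8/(mq^2))$ and the choice of $\ell$. Pool tasks are labeled correctly on $\mathcal E$, so $P_{\sf err}\le\varepsilon/4+\varepsilon/8\le\varepsilon$. □

### 3.2 Proof of Lemma 3.1

Drop the superscript $k$. We show by induction that after $T$ updates,
$$Tq/3\le1\quad\text{and}\quad y^T\Gamma y\le Tq^2/3 .$$
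This is clear for $T=0$. Suppose it holds for $T$, so that $\|y\|_1\le2$. Suppose also that some pair $a\le k<b$ meets the update condition. Then
$$(\Gamma y)_a-(\Gamma y)_b\le q/4+4\delta=q/3 .$$
Since $|f_a-f_b|\le1$, the updated vector $y'$ satisfies
$$y'^T\Gamma y'\le\frac{Tq^2}3+\frac{2q}3\cdot\frac q3+\frac{q^2}9=hq,\qquad\text{where }h=\frac{(T+1)q}3 .$$
The vector $y'/h$ is a probability vector on $\{1,\dots,k\}$ minus one on $\{k+1,\dots,K\}$. By (1), $y'^T\Gamma y'\ge h^2q$. Hence $h\le1$, which completes the induction and proves (4).

The inequality $h\le1$ also shows that the cap never blocks an update. At termination, therefore, all estimated gaps are at least $q/4$. Each $(\hat\Gamma y)_c$ is then at least $q/8$ from $\tau_k$, on the correct side. Replacing $\hat\Gamma$ by $\Gamma$ costs at most $2\delta=q/24$, which gives (5). □

### 3.3 Proof of Lemma 3.2

The count $N_c$ is a sum of independent Bernoulli variables with mean $s\hat\theta_c\ge m$. Thus $\mathbb E[z^{N_c}]\le e^{-m(1-z)}$ for $z\in[0,1]$. In particular $1-\kappa_c\le e^{-m}$, and
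$$\mathbb E\Big[\frac{\mathbb I(N_c\ge1)}{N_c}\Big]\le2\,\mathbb E\Big[\frac1{N_c+1}\Big]=2\int_0^1\mathbb E[z^{N_c}]\,dz\le\frac2m .$$
Since $\kappa_c\ge1-1/e>1/2$, we have $|\hat f_c^k|\le1$, and so $|w_k|\le2$.

Given $\pi$ and the quiz, the terms summed in $\hat f^k_c$ are independent, with mean $f_c^k$ and variance at most $1/4$. Therefore $\mathbb E[\hat f^k_c\mid\pi]=f^k_c$ and
$$\mathrm{Var}(\hat f^k_c\mid\pi)\le\frac{1-\kappa_c}{4\kappa_c}+\frac1{2m\kappa_c^2}\le\frac2m .$$
By Minkowski's inequality, $\mathrm{Var}(w_k\mid\pi)\le2\|y^k\|_1^2/m\le8/m$. The conditional mean of $w_k$ is $\sum_cy^k_cf^k_c$, whose second moment is $(y^k)^T\Gamma^ky^k\le q$. This gives the bound on $\mathbb E[w_k^2]$.

Given $\pi$, the answer $A$ is independent of $w$, and $\chi_k(A)$ has mean $f_c^k$. Hence $\mathbb E[w_k\chi_k(A)]=(\Gamma^ky^k)_c$. Finally, $w$ is a function of the quiz and its answers, so its law does not depend on $c$. □

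### 3.4 Proof of Lemma 3.3

The reflection $a\mapsto K+1-a$, $A\mapsto K+1-A$, $k\mapsto K-k$ changes the sign of $\chi_k(A)$ and exchanges the two sums. So it suffices to bound the first. We may assume $L\ge1$, since otherwise the claim is trivial.

We use two standard facts. In both, $\sigma_j$ are independent uniform signs, independent of everything else.

*Symmetrization* [12, Section II.8]. Suppose $Z_1,\dots,Z_\ell$ are i.i.d., and finitely many functions $\phi_b$ satisfy $\mathrm{Var}\,\phi_b(Z_1)\le\ell\eta^2/8$. Then
$$\mathbb P\Big(\max_b\Big|\frac1\ell\sum_j\phi_b(Z_j)-\mathbb E\phi_b\Big|\ge\eta\Big)\le4\,\mathbb P\Big(\max_b\Big|\sum_j\sigma_j\phi_b(Z_j)\Big|\ge\frac{\ell\eta}4\Big).$$

*Lévy's inequality* [7, Proposition 2.3]. For fixed vectors $z_1,\dots,z_\ell$ in a normed space and $u>0$,
$$\mathbb P\Big(\max_{J\le\ell}\Big\|\sum_{j\le J}\sigma_jz_j\Big\|\ge u\Big)\le2\,\mathbb P\Big(\Big\|\sum_{j\le\ell}\sigma_jz_j\Big\|\ge u\Big).$$

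The difficulty is that the law of $\xi$ changes with $a$, so a maximal inequality in $a$ cannot be applied to $\xi$ directly. We split the symmetrized sum into two parts and bound each through the weights alone, whose law does not change.

**An exponential moment.** Put
$$\lambda=\frac\eta{44v},\qquad u=\frac{\ell\eta}{22},\qquad\psi(x)=\cosh(\lambda x)-1 .$$
Then $\ell\lambda^2v=L$, and $\psi(u)=\cosh(2L)-1\ge e^{2L}/4$.

Let $h^{(j)}$ be independent copies of a variable $h$ with $|h|\le2$ and $\mathbb Eh^2\le v$. We have $\cosh x\le1+x^2$ for $|x|\le1$, and $e^{Lx}-1\le xe^L$ for $0\le x\le1$. Hence
$$\frac{\mathbb E\,\psi\big(\sum_j\sigma_jh^{(j)}\big)}{\psi(u)}=\frac{(\mathbb E\cosh\lambda h)^\ell-1}{\psi(u)}\le\frac{e^{L\,\mathbb Eh^2/v}-1}{\psi(u)}\le4e^{-L}\,\frac{\mathbb Eh^2}v. \tag{8}$$
The factor $\mathbb Eh^2/v$ will let us sum over arbitrarily many scales.

**The maximal function.** Define $\mathcal Mx(a)=\max_{b>a}\langle|x|\rangle_{a,b}$. We claim that
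$$\sum_a\nu_a(\mathcal Mx(a))^2\le4\sum_k\nu_kx_k^2,\qquad\sum_a\nu_a\psi(\mathcal Mx(a))\le4\sum_k\nu_k\psi(x_k). \tag{9}$$
The first is the Hardy–Littlewood inequality, and we recall Riesz's proof [13].

For $z>0$, let $U=\{a:\mathcal Mx(a)>z\}$. Take the least $a\in U$ and the least $b>a$ with $\sum_{k=a}^{b-1}\nu_k(|x_k|-z)>0$. Every proper initial segment of this sum is nonpositive, so $\{a,\dots,b-1\}\subseteq U$. Continuing from the next element of $U$ partitions $U$ into intervals on which the average of $|x|$ exceeds $z$. Thus
$$z\sum_{a\in U}\nu_a\le\sum_{a\in U}\nu_a|x_a| .$$
Integrating over $z$ gives $\sum_a\nu_a(\mathcal Mx(a))^2\le2\sum_a\nu_a|x_a|\,\mathcal Mx(a)$, and Cauchy–Schwarz gives the first inequality.

For the second, let $x'_k=\sinh(\lambda|x_k|/2)$. By Jensen's inequality, $\sinh(\lambda\mathcal Mx(a)/2)\le\mathcal Mx'(a)$. Since $\psi(x)=2\sinh^2(\lambda x/2)$, the second inequality follows from the first applied to $x'$.

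**Splitting the votes.** Fix $a<K$. For $x\in[K]$, let
$$T_x=\sum_{k=a}^{x-1}\nu_k,\qquad V_x=\sum_{k=a}^{x-1}\nu_kw_k,$$
both being zero for $x\le a$. For $b>a$ we have $\sum_{k=a}^{b-1}\nu_kw_k\mathbb I(A\le k)=(V_b-V_A)\mathbb I(A\le b)$. Therefore
$$\phi_b(w,A):=\frac1{T_b}\sum_{k=a}^{b-1}\nu_kw_k\chi_k(A)=\frac{V_b}{T_b}\Big(\mathbb I(A\le b)-\frac12\Big)-\frac{V_A}{T_b}\,\mathbb I(A\le b).$$
Accordingly, $\sum_j\sigma_j\phi_b(w^{(j)},A_j)=X_b-Y_b$, where
$$X_b=\sum_j\sigma_j\frac{V_b^{(j)}}{T_b}\Big(\mathbb I(A_j\le b)-\frac12\Big),\qquad Y_b=\frac1{T_b}\sum_j\sigma_jV^{(j)}_{A_j}\mathbb I(A_j\le b).$$
By Jensen's inequality and $L\ge1$, we have $\mathbb E_a\phi_b^2\le v/4\le\ell\eta^2/8$. Since $\ell\eta/4=\frac32u+4u$, symmetrization gives
$$\mathbb P_a\Big(\max_{b>a}|\langle\xi\rangle_{a,b}|\ge\eta\Big)\le4\,\mathbb P_a\Big(\max_b|X_b|\ge\tfrac32u\Big)+4\,\mathbb P_a\Big(\max_b|Y_b|\ge4u\Big). \tag{10}$$

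**Bounding the contribution of $X$.** Condition on all pairs $(w^{(j)},A_j)$, and order the workers by increasing $A_j$. Let $z_j=(V_b^{(j)}/T_b)_{b>a}$. Each set $\{j:A_j\le b\}$ is an initial segment, so
$$\max_b|X_b|\le\frac32\max_J\Big\|\sum_{j\le J}\sigma_jz_j\Big\|_\infty .$$
The full sum has norm at most $\mathcal M\zeta(a)$, where $\zeta_k=\sum_j\sigma_jw_k^{(j)}$. Lévy's inequality and then Markov's inequality give
$$\mathbb P_a\Big(\max_b|X_b|\ge\tfrac32u\Big)\le\frac{2\,\mathbb E\,\psi(\mathcal M\zeta(a))}{\psi(u)} .$$
The law of $\zeta$ does not depend on $a$, so we may sum over $a$ inside a single expectation. By (9) and (8),
$$\sum_a\nu_a\mathbb P_a\Big(\max_b|X_b|\ge\tfrac32u\Big)\le8\sum_k\nu_k\frac{\mathbb E\psi(\zeta_k)}{\psi(u)}\le32e^{-L}|\nu|. \tag{11}$$

**Bounding the contribution of $Y$.** For $p\in\mathbb Z$, let $B_p=\{x>a:2^{p-1}<T_x\le2^p\}$. We consider only nonempty bands. Define
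$$h_p=2^{-p}\,V_A\,\mathbb I(A\in B_p).$$
With $x_p=\max B_p$, we have $|h_p|\le\langle|w|\rangle_{a,x_p}$. Hence $|h_p|\le2$, and $\mathbb E_ah_p^2\le v$ by Jensen's inequality. The answer $A$ lies in at most one band, so
$$\sum_ph_p^2\le(\mathcal Mw(a))^2. \tag{12}$$

Let $R_p=\max_x\big|\sum_j\sigma_jh_p^{(j)}\mathbb I(A_j\le x)\big|$. For $b\in B_p$,
$$|Y_b|\le2^{1-p}\sum_{p'\le p}2^{p'}R_{p'}\le4\max_{p'}R_{p'} .$$
Order the workers as before. Lévy's inequality, Markov's inequality and (8) give $\mathbb P_a(R_p\ge u)\le8e^{-L}\,\mathbb E_a[h_p^2]/v$. Summing over $p$ and using (12),
$$\mathbb P_a\Big(\max_b|Y_b|\ge4u\Big)\le\frac{8e^{-L}}v\,\mathbb E\big[(\mathcal Mw(a))^2\big].$$
The law of $w$ does not depend on $a$, so (9) yields
$$\sum_a\nu_a\mathbb P_a\Big(\max_b|Y_b|\ge4u\Big)\le\frac{32e^{-L}}v\sum_k\nu_k\mathbb E[w_k^2]\le32e^{-L}|\nu|. \tag{13}$$
Combining (10), (11) and (13) proves the lemma. □

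### 3.5 Proof of Theorem 2.2

**Upper bound.** If $r\ge4K$, apply Theorem 2.1 with $\beta=1/K$ and $m=\lfloor r/(4K)\rfloor$. The workload is at most $4mK\le r$, and $1/m\le16K/(K+r)$.

If $r<4K$, then $K/(K+r)>1/5$. It therefore suffices to achieve redundancy $O(q^{-2}\log(1/\varepsilon))$ at workload one. Take $m=1$, and give each pool task to $M$ single-task workers and each main task to $\ell$ single-task workers.

Label the pool as in Step 1. The labeling uses only the averages $\hat\mu^k_i$, and its analysis is unchanged. Let $\tau_k^0$ be the midpoint of $\min_{i:\,t_i\le k}\hat\mu_i^k$ and $\max_{i:\,t_i>k}\hat\mu_i^k$, taken over the pool. When all these averages are accurate to $\delta$, (1) gives
$$\mu_a^k-\tau_k^0\ge q/2-\delta,\qquad\mu_b^k-\tau_k^0\le-q/2+\delta\qquad(a\le k<b). \tag{14}$$
Use (3) with $w_k\equiv1$ and $\tau_k=\tau^0_k$. The argument of Section 3.1 applies with (14) in place of (5) and with $v=1$. Thus $\ell=O(q^{-2}\log(1/\varepsilon))$ suffices.

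**Lower bound.** Group the classes into cells $\{1,2\},\{3,4\},\dots$. If $K$ is odd, the last class stands alone and is always reported correctly. For each worker and each two-class cell, independently, let $\Lambda=\lambda$ with probability $\rho$ and $\Lambda=0$ otherwise, where $\rho\lambda^2=q$. The worker always answers within the true cell, and is correct with probability $(1+\Lambda)/2$.

For any prior, $d_k=1$ at a threshold between cells, and $d_k\ge\Lambda$ at a threshold inside a cell. So this is a $q$-crowd.

Fix an assignment and a task $i$. With probability at least $2/3$, $t_i$ lies in a two-class cell. Reveal this cell and all other labels. Only the workers assigned to $i$ now carry information about $t_i$, and they are independent given $t_i$.

For such a worker $j$, let $N_j$ be the number of her other tasks in the cell, and let $Z_j$ record which of them she answered correctly. Her answers outside the cell are irrelevant. Given $Z_j$, she answers task $i$ correctly with probability $(1+\tilde\Lambda)/2$, where $\tilde\Lambda=\mathbb E[\Lambda\mid Z_j]$.

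Put $x_j=\mathbb E[\tilde\Lambda^2]$, conditionally on the revealed labels. Then $x_j\le q\le1/2$. The Hellinger affinity between the two possible laws of her answers is
$$\mathbb E\sqrt{1-\tilde\Lambda^2}\ge1-x_j\ge e^{-2x_j}.$$
Affinities multiply over independent observations. Any test between two equally likely laws errs with probability at least a quarter of their squared affinity [15, Chapter 2]. The conditional error on task $i$ is thus at least $\frac14\exp(-4\sum_jx_j)$.

Let $p_1$ and $p_0$ be the laws of $Z_j$ when $\Lambda=\lambda$ and when $\Lambda=0$. Then
$$x_j=\sum_z\frac{\lambda^2\rho^2p_1(z)^2}{\rho p_1(z)+(1-\rho)p_0(z)}\le\frac{\lambda^2\rho^2}{1-\rho}\,(1+\lambda^2)^{N_j}.$$
The count $N_j$ is binomial with at most $r$ trials and success probability $2/K$. Hence $\mathbb E(1+\lambda^2)^{N_j}\le e^{2r\lambda^2/K}$.

Put $\omega=1+r/K$, and choose the parameters as follows.

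- If $q\omega\le1/2$, take $\lambda^2=1/\omega$ and $\rho=q\omega$. Then $\mathbb Ex_j\le2e^2q^2\omega$.
- If $q\omega>1/2$, take $\lambda=1$ and $\rho=q$. Then $x_j\le q<2q^2\omega$.

In both cases $\mathbb Ex_j\le15\min\{q,q^2\omega\}$. Apply Jensen's inequality over the labels, the tasks and any randomness in the assignment. At redundancy at most $\gamma$, this gives
$$P_{\sf err}\ge\tfrac16\exp\big(-60\,\gamma\min\{q,q^2\omega\}\big).$$
For $\varepsilon\le1/10$ we have $\log(1/(6\varepsilon))\ge\frac15\log(1/\varepsilon)$, and the lower bound follows. □

### 3.6 Proof of Theorem 2.3

**Upper bound.** Use the allocation of Section 2.1 with $m=\lceil1/q\rceil$ and $2\ell$ workers per batch, where now $\ell=\lceil(C/q)\log(\min\{K,1/q\}/\varepsilon)\rceil$. The analysis of Step 1 and the bound (14) use (1) only for point masses, so they remain valid on $\mathcal E$. We use the first $\ell$ answers to a task to form a shortlist, and the other $\ell$ to choose from it.

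Give threshold $k$ the color $\lfloor2\tau_k^0/q\rfloor$. There are at most $4/q$ colors. For each color, and for each $x$ that is either 1 or one of the first $\ell$ answers, list the least $k\ge x$ of that color, if there is one. Also list $K$. The list has at most $\min\{K,9\ell/q\}$ entries.

Suppose the true class is $c<K$. If threshold $c$ is the first of its color, then $c$ is listed. Otherwise let $k$ be the preceding threshold of that color. By (14),
$$\mathbb P(k<A\le c\mid t_i=c)=\mu_c^c-\mu_c^k\ge\tau^0_c-\tau_k^0+q-2\delta\ge q/3 .$$
Any answer in this range puts $c$ on the list. So the true class is missed with probability at most $e^{-q\ell/3}$.

For each pair $a<b$, run Step 2 at threshold $k=a$ using only these two classes. The proof of Lemma 3.1 then needs (1) only for this pair. By Lemma 3.2, we obtain a vote bounded by 1, with second moment at most $9q/4$ and margin $q/12$. Apply it to the other $\ell$ workers. If the true class is $a$ or $b$, Bernstein's inequality bounds the error of this test by $e^{-c_0q\ell}$, for a universal $c_0>0$.

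Output the listed class that beats all other listed classes, if there is one. Given $t_i$ and the pool and pilot data, the list is independent of the tests. Hence
$$P_{\sf err}\le\varepsilon/4+e^{-q\ell/3}+\min\{K,9\ell/q\}\,e^{-c_0q\ell}\le\varepsilon .$$

**Lower bound.** Give each worker a specialty $z$, uniform on $[K]$. She tosses a coin whose probability of heads is $3/4$ if the true class is $z$, and $1/2$ otherwise. On heads she answers $z$. On tails she answers 1 or $K$ with equal probability.

For $a\le k<b$, we have $f_a^k-f_b^k=\frac18\mathbb I(z\in\{a,b\})$. So this is a pairwise $q$-crowd with $q=1/(32K)$.

Reveal all specialties. Then only the $\ell_i$ answers to task $i$ are informative about $t_i$. Compare each answer with one generated by a fair coin. The Kullback–Leibler divergence is zero unless $t_i=z$, in which case it is at most $D(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/2))\le1/4$. The mutual information between $t_i$ and the data is therefore at most $\ell_i/(4K)$. Fano's inequality, averaged over tasks, gives
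$$P_{\sf err}\ge1-\frac{\gamma/(4K)+\log2}{\log K}.$$
For $K\ge4$, $P_{\sf err}\le1/4$ forces $\gamma\ge K\log K=(\log K)/(32q)$. □

### 3.7 Proof of Theorem 2.4

Generate honest answers for all workers, and then let the malicious workers overwrite theirs. We use the following Chernoff bound: a sum of independent $[0,1]$ variables with mean at most $\bar\mu$ exceeds $2\bar\mu$ with probability at most $e^{-\bar\mu/3}$.

Except with probability $\varepsilon/4$, the honest data satisfy $\mathcal E$ with accuracy $\delta/2$. Except with probability $n_0^2e^{-qM/576}\le\varepsilon/8$, no pair of pool tasks has more than $\delta M/2$ malicious pilot workers. Outside these two events, the corrupted data satisfy $\mathcal E$. The pool is then labeled correctly, and Lemma 3.1 holds.

The adversary can make the vectors $y^k$ depend on the main workers' answers, so we need a bound that is uniform over them. Let $\mathcal Y$ be the set of families $(y^k)_k$ satisfying (4) in which each $y^k$ is $q/3$ times a sum of at most $3/q$ vectors $e_a-e_b$. Then $|\mathcal Y|\le K^{6K/q}$.

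Condition on pool labels satisfying condition 1, and fix a family in $\mathcal Y$. Define noisy tasks using this family and the honest answers. Bound (7) still holds, and distinct batches are independent. Apply the Chernoff bound to the numbers of noisy tasks in the batches, each divided by $s$. More than $\varepsilon n/4$ tasks are noisy with probability at most $e^{-\varepsilon n/(24s)}$. By the assumption on $n$, the probability that this happens for some family in $\mathcal Y$ is at most $\varepsilon/8$.

A given main task has more than $\eta\ell/2$ malicious workers with probability at most $e^{-q\ell/288}\le\varepsilon/8$. Every vote $w_k\chi_k(A)$ lies in $[-1,1]$, whatever the worker answers. So at most $\eta\ell/2$ malicious workers move each score by at most $\eta$. By (6), a task that is not noisy is then still decoded correctly. In total,
$$P_{\sf err}\le\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon8+\frac\varepsilon4+\frac\varepsilon8<\varepsilon .$$

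For the converse, the adversary draws an independent copy $t'$ of the label vector. Each malicious worker reports $t'$ with probability $(1-\alpha)q/\alpha\le1$, and otherwise acts as a spammer. The joint law of $(t,t',A)$ is symmetric in $t$ and $t'$. Therefore $2\,\mathbb P(\hat t_i\ne t_i)\ge\mathbb P(t_i\ne t_i')\ge1/2$. □

## 4. CONCLUSIONS

Once crowd quality is required to hold for every prior, $K$-ary labeling has the same minimax redundancy as binary labeling, up to a universal constant. With uniform labels, the number of classes affects the minimax redundancy only through the workload per class, $r/K$.

Several limitations remain. Our constants are large and have not been optimized. The assignment is not regular, since a fixed number of pool tasks receive many answers, and we do not know whether a regular assignment achieves the same guarantee. For non-uniform priors, our workload and the required number of tasks depend on the rarest class, and the optimal trade-off there is open.
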